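# Optimal Rates for the Spot Covariation of Asset Prices – Autocorrelated Noise and the Arithmetic of Sampling Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for the spot covariance of two continuous semi-martingales observed non-synchronously under moving-average noise that is independent across assets. The result holds for every noise of bounded order and variance and every exogenous sampling scheme with spacings of order $1/n$, provided the covariance is at least as smooth as a semi-martingale. The lower bound is for Gaussian noise with known coefficients. It is attained without knowing the coefficients and without Gaussianity. At semi-martingale smoothness and for fixed noise, the rate $n^{-1/8}$ of Bibinger, Hautsch, Malec and Reiss (2017) can be improved within their model, to any exponent below $1/4$, when both noise spectra have zeros of sufficiently high order. For such noise, (i) non-synchronicity changes the optimal rate, (ii) under smooth sampling schemes the rate depends on Diophantine properties of the ratio of the sampling intensities, and (iii) random sampling can be faster than regular sampling at almost every ratio.

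## 1 Introduction

Bibinger, Hautsch, Malec and Reiss (2017), henceforth BHMR, estimate the spot covariance matrix from non-synchronous prices whose noise is serially dependent up to a finite lag in tick time. For semi-martingale volatility their estimator converges at rate $n^{-1/8}$. The noise and the sampling scheme enter its limit law only through long-run noise variances and local sampling intensities. The rate is optimal for Gaussian white noise, and hence in the worst case over their model. This leaves open how far it can be improved for the noise that is actually present. We answer this question for Gaussian noise.

Two strands of literature are relevant. The first concerns efficiency under white noise. Munk and Schmidt-Hieber (2010) and Hoffmann et al. (2012) give lower bounds for spot volatility, and Mancino et al. (2022) prove a central limit theorem at the optimal rate. For several assets, Bibinger et al. (2014), Holtz (2018) and Ogihara (2018) derive efficiency bounds. A central finding is that non-synchronicity is asymptotically irrelevant under noise.

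The second strand concerns dependent noise. Varneskov (2016) and Da and Xiu (2021) retain the white-noise rate for integrated quantities. Olhede et al. (2008) weight frequencies by their signal-to-noise ratio, which favours troughs of the noise spectrum. Closest to our work, Sabel and Schmidt-Hieber (2014) compute the Fisher information for a constant univariate scale parameter under differenced white noise. There, the order of the spectral zero at the origin determines the rate. That a spectral zero can help is therefore known. To our knowledge, the interaction of such zeros across two sampling clocks has not been studied. Diophantine conditions arise for a different reason in boxcar deconvolution (Johnstone and Raimondo, 2004).

Our contribution has two parts. First, we characterize the minimax risk up to constants, uniformly over the noise coefficients and the sampling scheme, and construct an estimator that adapts to the coefficients. Second, we evaluate this risk. A spectral zero opens a band of frequencies in which the efficient price is visible. The band is fixed in tick time, and it helps with the covariance to the extent that the bands of the two assets, or their aliases, meet in calendar time. This gives three rates for smooth sampling schemes and a fourth for renewal sampling.

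The results concern rates rather than constants, and exclude price jumps and endogenous times. For fixed noise with positive long-run variance, a faster rate requires multiple roots of both moving-average polynomials on the unit circle. Such roots are non-generic, and we make no empirical claim about them. For every other such Gaussian noise, we show that $n^{-1/8}$ cannot be improved under any of our sampling schemes.

Section 2 gives an example. Section 3 contains the setup, the estimator and the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Autocorrelated Noise and Spot Covariances

Let each asset carry noise $\epsilon_i=\xi_i+2\xi_{i-1}+\xi_{i-2}$ with independent standard normal $\xi_i$. This noise is 2-dependent with long-run variance 16, so it satisfies the assumptions of BHMR. For a smooth bump $\varphi$, consider the alternating sum of observed returns
$$\sum_i\varphi(i/M)(-1)^i\Delta_iY .$$
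Its signal part has variance of order $M/n$. Summation by parts shows that its noise part has variance of order $M^{-3}$. Blocks of $n^{1/4}$ ticks therefore suffice, whereas low-frequency statistics need $n^{1/2}$ ticks.

To estimate a covariance we multiply two such sums, one for each asset. The signal in the product is governed by the local time average of $(-1)^{N_1(t)-N_2(t)}$, where $N_p$ counts the ticks of asset $p$. On the grids $i/n$ and $j/(\nu n)$, this average is $1/3$ for $\nu=3$ and zero for $\nu=4$. The optimal rates turn out to be $n^{-3/16}$ and $n^{-1/8}$, respectively. The experiment with more ticks has the slower rate.

Table 1 collects the consequences of Theorems 2 and 3 for binomial moving averages. Its entry for algebraic ratios uses Roth's theorem.

| Sampling scheme | Exponent $a$ in the minimax rate $n^{-a}$ |
|---|---|
| $\nu$ a ratio of two odd integers | $\frac14-\frac1{8q}$ |
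| One asset observed at renewal times | $\max\{\frac18,\frac14-\frac1{4q}\}$ |
| Almost every $\nu$, and every algebraic irrational | $\max\{\frac18,\frac14-\frac5{8q}\}+o(1)$ |
| Any other rational $\nu$ | $\frac18$ |

*Table 1. Spot covariance at semi-martingale smoothness under Gaussian noise with moving-average polynomial $(1+z)^q$, $q\ge2$.*

## 3 Estimation of Spot Covariances

### 3.1 Theoretical Setup and Assumptions

We consider two assets; a larger matrix can be treated pair by pair. The efficient log-prices and the observations are
$$X_t=X_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dB_u,\qquad Y_i^{(p)}=X^{(p)}_{t_i^{(p)}}+\epsilon_i^{(p)},\quad p=1,2,$$
where $B$ is an $(\mathcal F_t)$-Brownian motion. Put $\Sigma=\sigma\sigma^\top$. The target is $\Sigma_s^{(12)}$ at a fixed $s\in(0,1)$. Fix $\alpha\in[1/2,1]$, $L\ge2$, $L'\ge105$ and $R\in\mathbb N$.

**Assumption 1.** The processes $b$ and $\sigma$ are progressively measurable, $|b_t|\le L$, $\|\Sigma_t\|\le L$, and
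$$\mathbb E\big[\|\Sigma_t-\Sigma_u\|^2\mid\mathcal F_u\big]\le L^2(t-u)^{2\alpha},\qquad u<t.$$

Let $\mathcal P$ be the class of these models, with $X_0$ unrestricted. Leverage is allowed. The case $\alpha=1/2$ covers bounded Itô semi-martingales with bounded characteristics as well as Hölder periodic components.

**Assumption 2.** The noise is $\epsilon_i^{(p)}=\sum_{r=0}^R\theta_r^{(p)}\xi^{(p)}_{i-r}$ with $\sum_r|\theta_r^{(p)}|\le L$. The $\xi_i^{(p)}$ are independent of each other and of $\mathcal F_1$. They have mean zero, variance one and eighth moments at most $L'$.

By the Fejér–Riesz theorem, every centred stationary $R$-dependent Gaussian sequence is a moving average of order $R$. Write $\theta_p(z)=\sum_r\theta_r^{(p)}z^r$. The long-run variance is $\theta_p(1)^2$, which BHMR require to be positive.

**Assumption 3.** The times $0=t_0^{(p)}<t_1^{(p)}<\cdots$ in $[0,1]$ are deterministic. Their spacings lie in $[1/(Ln),L/n]$, and the last time is within $L/n$ of 1.

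Exogenous random times are treated by conditioning. Put $I_i^{(p)}=(t_{i-1}^{(p)},t_i^{(p)}]$, let $N_p(t)=i$ on $I_i^{(p)}$, and define the scaled returns $y_{p,i}=\sqrt n\,(Y_i^{(p)}-Y_{i-1}^{(p)})$.

Our benchmark is the minimax risk for Gaussian innovations and *known* polynomials $\theta_1,\theta_2$,
$$\mathcal R_n=\inf_T\sup_{\mathcal P}\mathbb E\big|T-\Sigma_s^{(12)}\big|.$$

### 3.2 Noise-Adaptive Estimation of the Spot Covariance

The share of the signal at tick frequency $\lambda$ is measured by
$$g_p(\lambda)=1/Q_p(\lambda),\qquad Q_p(\lambda)=1+n\big|(1-e^{\mathrm i\lambda})\theta_p(e^{\mathrm i\lambda})\big|^2 .$$
Each $Q_p$ belongs to the class $\mathcal Q$ of even trigonometric polynomials $Q\ge1$ of degree at most $R+1$.

Let $\mathcal H_n$ consist of the numbers $2^{-j}$ between $1/n$ and $\min(s,1-s)/4$. For $h\in\mathcal H_n$, let $\mathcal A_p$ index the intervals $I_i^{(p)}$ that meet $[s-h,s+h]$. Put
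$$J_h=\{t:N_1(t)\in\mathcal A_1,\ N_2(t)\in\mathcal A_2\},$$
which is $[s-h,s+h]$ enlarged by $O(1/n)$. Define
$$\mathcal I_n(h)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}g_1(\lambda)g_2(\mu)\Big|n\int_{J_h}e^{\mathrm i(\lambda N_1(t)-\mu N_2(t))}dt\Big|^2d\lambda\,d\mu ,\tag{1}$$
$$r_n=\min_{h\in\mathcal H_n}\big\{h^\alpha+\mathcal I_n(h)^{-1/2}\big\}.\tag{2}$$

The estimator has two steps.

*Pre-estimation.* We only need $Q_p$ up to a constant factor. Let $M=\lceil\sqrt n\rceil$ and $w_i=(2/M)^{1/2}\sin(\pi i/M)$. Cut the returns of asset $p$ in $[0,s/2]$ into $m$ complete blocks of length $M$, and form Welch's averaged periodogram
$$\hat P_p(\lambda)=\frac1m\sum_{k=0}^{m-1}\Big|\sum_{i=1}^Mw_ie^{\mathrm i\lambda i}y_{p,kM+i}\Big|^2 .\tag{3}$$
Let $\hat Q_p$ minimize, over $Q\in\mathcal Q$,
$$\max_{\lambda\in2\pi\mathbb Z/M}\big|\log Q(\lambda)-\log(1+\hat P_p(\lambda))\big| .$$

*Estimation.* Let $\hat V_p$ be the Toeplitz matrix with symbol $\hat Q_p$, indexed by $\mathcal A_p$. Let $D_{ij}=n|I_i^{(1)}\cap I_j^{(2)}|$ on $\mathcal A_1\times\mathcal A_2$. With $y_p=(y_{p,i})_{i\in\mathcal A_p}$, set
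$$W=\hat V_1^{-1}D\hat V_2^{-1},\qquad\hat{\mathcal I}(h)=\operatorname{tr}(WD^\top),\qquad\hat c(h)=\frac{y_1^\top Wy_2}{\hat{\mathcal I}(h)} .\tag{4}$$
Choose $\hat h\in\mathcal H_n$ to minimize $h^\alpha+\hat{\mathcal I}(h)^{-1/2}$. The estimator $\hat\Sigma_s^{(12)}$ is $\hat c(\hat h)$ truncated to $[-L,L]$.

Formula (4) is a localized Gaussian score at zero correlation. Overlap matrices such as $D$ also underlie the quasi-likelihood of Ogihara (2018).

### 3.3 Asymptotic Properties

**Theorem 1.** *Under Assumptions 1–3 there are $c,C>0$ and $n_0$, depending only on $s,\alpha,L,L',R$, such that for $n\ge n_0$*
$$\mathcal R_n\ge c\,r_n\qquad\text{and}\qquad\sup_{\mathcal P}\mathbb E\big|\hat\Sigma_s^{(12)}-\Sigma_s^{(12)}\big|\le C\,r_n .$$
*The upper bound holds for all innovations allowed by Assumption 2. In particular, $\mathcal R_n\asymp r_n$.*

Since the constants are uniform, the theorem includes shrinking noise and roots close to the unit circle. For example, changing the coefficients by $O(n^{-1/2})$ changes $Q_p$, and hence $r_n$, by a bounded factor.

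For the remaining results, **let $\alpha=1/2$ and let $\theta_1,\theta_2$ be fixed and not identically zero.** Let $q_p\ge1$ be the largest multiplicity of a root of $(1-z)\theta_p(z)$ on the unit circle. Label the assets so that $q_1\ge q_2$.

**Corollary 1.** *Under Assumptions 1–3,*
$$n^{-1/4+1/(8q_2)}\lesssim\mathcal R_n\lesssim n^{-1/8}.$$
*In particular, if $q_2=1$, then $n^{-1/8}$ is the minimax rate for every sampling scheme.*

We next consider the quantile schemes of BHMR, with Lipschitz intensities.

**Assumption 4.** The times are $t_i^{(p)}=F_p^{-1}(i/n_p)$, $0\le i\le n_p$, for distribution functions $F_p$ on $[0,1]$ with positive Lipschitz densities. Here $n_1=n$, and $n_2=\varrho n+O(1)$ with $\varrho>0$ need not be an integer.

This implies Assumption 3 for large $L$. The local liquidity ratio is $\nu(t)=\varrho F_2'(t)/F_1'(t)$, and we write $\nu=\nu(s)$. Let $Z_p$ be the set of $z\in(0,2\pi)$ for which $e^{\mathrm iz}$ is a multiple root of $\theta_p$. Put $|x|_{\mathbb T}=\operatorname{dist}(x,2\pi\mathbb Z)$ and $\langle l\rangle=1+|l|$. For $(z_1,z_2)\in Z_1\times Z_2$, the mismatch at the $l$-th alias is
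$$d_l=d_l(z_1,z_2)=|z_1-\nu(z_2+2\pi l)|_{\mathbb T},\qquad l\in\mathbb Z.$$
We call $\nu$

- *resonant* if $d_l=0$ for some $l$ and some pair of roots with multiplicities $q_1$ and $q_2$;
- *typical* if for each $\varepsilon>0$ there is $c>0$ such that $d_l\ge c\langle l\rangle^{-1-\varepsilon}$ for all pairs and all $l$, and $|2\pi l\nu|_{\mathbb T}\ge c\langle l\rangle^{-1-\varepsilon}$ for all $l\ne0$;
- *detuned* if $\inf_ld_l>0$ for all pairs.

**Theorem 2.** *Grant Assumptions 1, 2 and 4, with $\theta_1(1)\theta_2(1)\ne0$ and $q_2\ge2$. Almost every $\nu>0$ is typical. The resonant ratios and the detuned ratios are both dense in $(0,\infty)$.*

*(a) Let $\nu$ be resonant. Suppose that $\nu$ is irrational, or that $\nu(\cdot)$ has a non-zero derivative at $s$, or that $F_1=F_2$ and $n_2=\nu n$. Then*
$$\mathcal R_n\asymp n^{-1/4+1/(8q_2)} .$$

*(b) If $\nu$ is typical, then*
$$\mathcal R_n=n^{-\max\{1/8,\;1/4-1/(2q_1)-1/(8q_2)\}+o(1)} .$$

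*(c) If $\nu$ is detuned, then $\mathcal R_n\asymp n^{-1/8}$.*

The side conditions in (a) prevent cancellation between aliases. The exponent in (b) has a simple interpretation. The visible bands have widths $\delta_p=n^{-1/(2q_p)}$. For a typical ratio they first meet at an alias of order $1/\delta_1$, and the $l$-th alias carries a fraction $l^{-4}$ of the information. This gives an effective sample size $n\delta_2\delta_1^4$, which competes with the $\sqrt n$ available at low frequencies.

If $\nu(\cdot)$ is continuously differentiable with non-vanishing derivative, all three cases occur within one trading day. Cases (a) and (c) each hold at a dense set of times, and (b) holds at almost every time.

Random sampling removes the dependence on arithmetic.

**Theorem 3.** *Grant Assumptions 1 and 2, with $\theta_1(1)\theta_2(1)\ne0$. For one asset, let the variables $n(t_i-t_{i-1})$ be i.i.d., with a fixed density that is bounded above and away from zero on an interval $[a_0,a_1]\subset[1/L,L]$ and vanishes elsewhere. Let the times of the other asset satisfy the bounds of Assumption 3. Let the two schemes be independent of each other and of prices and noise. Then the minimax risk given the times satisfies*
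$$\mathcal R_n\asymp_{\mathbb P}n^{-\max\{1/8,\;1/4-1/(8q_1)-1/(8q_2)\}},$$
*meaning that the ratio of the two sides and its reciprocal are tight.*

Finally, we treat the diagonal entries. Unknown noise now creates a bias, but stationarity of the noise allows us to remove it.

**Proposition 1.** *Under Assumptions 1, 2 and 4, the minimax risk for $\Sigma_s^{(pp)}$ with known Gaussian noise is of order $n^{-1/4+1/(8q_p)}$. This order is attained without knowledge of $\theta_p$, for all innovations allowed by Assumption 2.*

In cases (b) and (c) of Theorem 2, the covariance is thus harder to estimate than either variance by a power of $n$.

## 4 Conclusions

For Gaussian moving-average noise, the optimal rate for a spot covariance is given by (1)–(2), and one estimator attains it without knowing the noise coefficients. At semi-martingale smoothness and for fixed noise with positive long-run variances, the rate of BHMR is optimal unless both polynomials have a multiple root on the unit circle. If both do, long-run variances and sampling intensities no longer determine the rate. The exponent can then be arbitrarily close to the noise-free value $1/4$, and for equidistant grids it is a nowhere continuous function of the liquidity ratio.

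## Appendix: Proofs

Throughout, $n$ is large. In A.1 and A.2, constants depend only on $s,\alpha,L,L',R$. Afterwards they may also depend on the fixed polynomials and the sampling law.

### A.1 Auxiliary Results

Let $T(f)$ be the Toeplitz operator on $\ell^2(\mathbb Z)$ with symbol $f$, and put $S_p=T(\sqrt{g_p})$. Finite matrices are extended by zeros, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. For a matrix $U$, put $\widetilde U(\lambda,\mu)=\sum_{i,j}U_{ij}e^{\mathrm i(\lambda i-\mu j)}$. By Parseval's identity,
$$\|U\|_g^2:=\|S_1US_2\|_F^2=\frac1{4\pi^2}\iint g_1g_2|\widetilde U|^2\le\|U\|_F^2 .$$
Thus $\mathcal I_n(h)=\|D\|_g^2$. For a function $\phi$, put
$$D[\phi]_{ij}=n\int_{I_i^{(1)}\cap I_j^{(2)}}\phi_t\,dt,\qquad(i,j)\in\mathcal A_1\times\mathcal A_2.$$
Row and column sums of $D$ are at most $L$, so $\|D[\phi]\|\le L\|\phi\|_\infty$.

**Lemma 1.** *Let $h\in\mathcal H_n$ and $Q\in\mathcal Q$.*

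*(i) For each $\lambda$, $\int|\widetilde D(\lambda,\mu)|^2d\mu\lesssim nh$, and likewise with the variables exchanged. Hence $\mathcal I_n(h)\lesssim nh\min_p\int g_p$.*

*(ii) If $h\ge n^{-1/2}$, then $\mathcal I_n(h)\gtrsim\sqrt n\,h$.*

*(iii) Let $V$ and $G$ be the sections of $T(Q)$ and $T(1/Q)$ on a finite interval of indices. Then $0\le G-V^{-1}\le\mathrm{Id}$, and this difference has rank at most $2R+2$.*

*(iv) The $r$-th Fourier coefficients of $1/Q$ and $Q^{-1/2}$ are $O(1/|r|)$.*

*Proof.* (i) The integral equals $2\pi\sum_j|\sum_iD_{ij}e^{\mathrm i\lambda i}|^2\le2\pi L^2|\mathcal A_2|$.

(ii) Place $m\asymp\sqrt n\,h$ intervals of length $n^{-1/2}$ in $J_h$, at mutual distances at least $n^{-1/2}$. Let $a_{p,k}$ be the tent function of height one on the $k$-th interval, sampled at the times of asset $p$. Then $a_{1,k}^\top Da_{2,k}\asymp\sqrt n$. For $a=a_{p,k}$,
$$a^\top T(Q_p)a\le|a|^2+nL^2\sum_i(a_{i+1}-a_i)^2\lesssim\sqrt n .$$
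Since $T(Q_p)$ is banded, different tents are orthogonal with respect to it. For $U=\sum_ka_{1,k}a_{2,k}^\top$, Cauchy–Schwarz gives
$$m^2n\lesssim\langle U,D\rangle^2\le\|D\|_g^2\operatorname{tr}\big(T(Q_1)UT(Q_2)U^\top\big)\lesssim\mathcal I_n(h)\,mn .$$

(iii) Write $T(Q)$ in block form, with diagonal blocks $V,V'$ and off-diagonal block $U$. Then $G^{-1}=V-UV'^{-1}U^\top$. Bandedness gives $\operatorname{rank}U\le2R+2$, and $Q\ge1$ gives $G\le\mathrm{Id}$.

(iv) Both functions take values in $(0,1]$ and have at most $2R+2$ intervals of monotonicity on the circle. Their total variation is therefore bounded. ∎

Parts (i) and (ii) imply
$$n^{-\alpha/(2\alpha+1)}\lesssim r_n\lesssim n^{-\alpha/(4\alpha+2)} .\tag{5}$$

The weights in (4) can oscillate strongly, so taking absolute values would give a poor bound on the bias. The next lemma avoids this, and it also yields the lower bound.

**Lemma 2.** *Let $\phi$ be a random function with $\mathbb E\phi_t^2\lesssim h^{2\alpha}$ and $\mathbb E(\phi_t-\phi_u)^2\lesssim|t-u|^{2\alpha}$ on the closure of $J_h$. Then*
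$$\mathbb E\|D[\phi]\|_g^2\lesssim h^{2\alpha}\big(\mathcal I_n(h)+\log n\big).$$

*Proof.* Let $\Phi$ be diagonal. For $i\in\mathcal A_1$, let $\Phi_{ii}$ be the value of $\phi$ at the point of $\overline{J_h}$ nearest to $t_i^{(1)}$. Extend this sequence constantly on both sides. Then
$$S_1D[\phi]S_2=\Phi S_1DS_2+S_1(D[\phi]-\Phi D)S_2+(S_1\Phi-\Phi S_1)DS_2 .$$
We bound the expected squared Frobenius norms of the three terms.

The first is $O(h^{2\alpha}\mathcal I_n(h))$. The matrix $D[\phi]-\Phi D$ has $O(nh)$ non-zero entries, each with second moment $O(n^{-2\alpha})$. Hence the second is $O(h^{2\alpha}(nh)^{1-2\alpha})=O(h^{2\alpha})$.

In the third term, only the columns $k\in\mathcal A_1$ of the commutator matter, and $\|DS_2\|\le L$. By Lemma 1(iv) and $2\alpha\ge1$, this term is bounded by a constant times
$$\sum_{k\in\mathcal A_1}\sum_{r\ge1}\frac{\min(r/n,h)^{2\alpha}}{r^2}\lesssim nh\cdot h^{2\alpha}\sum_{r\ge1}\frac{\min\{r/(nh),1\}}{r^2}\lesssim h^{2\alpha}\log n .\qquad∎$$

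**Lemma 3.** *With probability $1-O(n^{-1/2})$, $\hat Q_p(\lambda)\asymp Q_p(\lambda)$ uniformly in $\lambda$, for $p=1,2$.*

*Proof.* Drop $p$ and fix $\lambda$. Let $\hat P^X$ and $\hat P^\epsilon$ be (3) computed from the signal and from the noise alone. There are $m\asymp\sqrt n$ blocks.

By the Burkholder–Davis–Gundy inequality, the summands of $\hat P^X$ have bounded conditional fourth moments given the past. Subtracting conditional means and applying Burkholder's inequality gives $\mathbb P(\hat P^X>C)\lesssim m^{-2}$.

The summands of $\hat P^\epsilon$ are 1-dependent with a common mean $P(\lambda)$. Each is the squared modulus of a linear form in the innovations, so its fourth moment is $O(P(\lambda)^4)$ by the Marcinkiewicz–Zygmund inequality. Hence $\mathbb P(|\hat P^\epsilon-P|>P/2)\lesssim m^{-2}$.

The function $P$ arises from $Q-1$ by multiplying its $r$-th Fourier coefficient, which is $O(n)$, by
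$$\sum_iw_iw_{i+r}=1-\tfrac12\sum_i(w_i-w_{i+r})^2=1+O(1/n),$$
where $w$ is extended by zero. Thus $P=Q+O(1)$, and so $1+P\asymp Q$. Moreover, $|\hat P^{1/2}-(\hat P^\epsilon)^{1/2}|\le(\hat P^X)^{1/2}$. A union bound now gives $1+\hat P\asymp Q$ at all $M$ grid points with probability $1-O(n^{-1/2})$. Since $Q\in\mathcal Q$, on this event $\hat Q\asymp Q$ on the grid.

The mean of $\hat Q$ equals its grid average, which is $O(n)$. All its coefficients, and hence $\hat Q''$, are then $O(n)$. The inequality $f'^2\le2f\|f''\|_\infty$ for non-negative $f$ shows that $\hat Q^{1/2}$ is Lipschitz with constant $O(\sqrt n)$. The same holds for $Q^{1/2}$. Both are at least one, so both vary by a bounded factor between adjacent grid points. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Condition on $\mathcal F_{s/2}$ and on the innovations up to time $s/2$. This fixes $\hat Q_p$ and $\hat h$, and leaves the law of the noise in the window unchanged. The exceptional event of Lemma 3 contributes $O(n^{-1/2})=O(r_n)$ to the risk, so we work on its complement.

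Let $V_p$ be the section of $T(Q_p)$ on $\mathcal A_p$. Then $\hat V_p\asymp V_p$ in the Loewner order. By Lemma 1(iii),
$$\hat{\mathcal I}(h)\asymp\operatorname{tr}(V_1^{-1}DV_2^{-1}D^\top)=\mathcal I_n(h)+O(1).$$
Compare $\hat h$ with the minimizer in (2), and note that $r_n^{-2}\gg\log n$ by (5). This gives
$$\hat h^\alpha+\hat{\mathcal I}(\hat h)^{-1/2}\lesssim r_n,\qquad\mathcal I_n(\hat h)+\log n\lesssim\hat{\mathcal I}(\hat h).\tag{6}$$

Take $h=\hat h$. Split $y_p=x_p+\beta_p+e_p$ into martingale, drift and noise parts. Then $|\beta_p|\lesssim1$, the matrix $\mathbb Ex_px_p^\top$ is diagonal and bounded, and $\operatorname{Cov}(e_p)=V_p-\mathrm{Id}$.

By Itô's product formula, $x_1^\top Wx_2-\langle W,D[\Sigma^{(12)}]\rangle$ is a sum of two iterated stochastic integrals with kernel $nW_{N_1(t),N_2(u)}$. Since $\Sigma$ is bounded, their second moments are $O(\|W\|_F^2)$. By independence, $x_1^\top We_2$, $e_1^\top Wx_2$ and $e_1^\top We_2$ have second moments $O(\operatorname{tr}(V_1WV_2W^\top))$. The drift terms obey the same bound, by $|\beta_1^\top Wy_2|\le|\beta_1||Wy_2|$ and its analogue for $\beta_2$. Therefore
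$$\mathbb E\big(y_1^\top Wy_2-\langle W,D[\Sigma^{(12)}]\rangle\big)^2\lesssim\operatorname{tr}(\hat V_1W\hat V_2W^\top)=\hat{\mathcal I}(h).\tag{7}$$

For $\phi=\Sigma^{(12)}-\Sigma_s^{(12)}$, Cauchy–Schwarz and Lemma 1(iii) give
$$\langle W,D[\phi]\rangle^2\le\hat{\mathcal I}(h)\,\|\hat V_1^{-1/2}D[\phi]\hat V_2^{-1/2}\|_F^2\lesssim\hat{\mathcal I}(h)\,\|D[\phi]\|_g^2 .$$
Assumption 1 allows us to apply Lemma 2 conditionally. Together with (6) and (7), the conditional mean squared error is $O(\hat{\mathcal I}(\hat h)^{-1}+\hat h^{2\alpha})=O(r_n^2)$.

*Lower bound.* By (5) there is $h\in\mathcal H_n$ with $r_n/4<h^\alpha\le r_n/2$. Then (2) gives $h^{2\alpha}\mathcal I_n(h)\le1$, and (5) gives $h^{2\alpha}\log n\le1$.

Put $\phi_t=(h^\alpha-|t-s|^\alpha)_+$. Consider two models with zero drift, unit variances, and covariance $0$ or $\kappa\phi$, where $\kappa\le1/2$. Both belong to $\mathcal P$. Take $X_0\sim N(0,v\,\mathrm{Id})$ independent of everything else. As $v\to\infty$, the Kullback–Leibler divergence between the two laws of the observations tends to that between the laws of the returns.

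Under both models, the full vector of scaled returns of asset $p$ has covariance $C_p\ge V_p/L$, where $V_p$ is now the section on all observed indices. The cross-covariance is $0$ or $\kappa D[\phi]$. Put $U=\kappa C_1^{-1/2}D[\phi]C_2^{-1/2}$, so that $\|U\|\le1/2$ for small $\kappa$. By Lemmas 1(iii) and 2, the divergence is
$$-\tfrac12\log\det(\mathrm{Id}-UU^\top)\le\|U\|_F^2\le\kappa^2L^2\|D[\phi]\|_g^2\lesssim\kappa^2 .$$
For small $\kappa$, Pinsker's inequality and Le Cam's two-point bound give $\mathcal R_n\gtrsim\kappa h^\alpha\gtrsim r_n$. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

Let $z$ range over the zeros of $(1-e^{\mathrm i\lambda})\theta_p(e^{\mathrm i\lambda})$, with multiplicities $q(z)$. Then
$$g_p(\lambda)\asymp\sum_z\frac1{1+n|\lambda-z|_{\mathbb T}^{2q(z)}},\qquad\int g_p\asymp\int g_p^2\asymp\delta_p:=n^{-1/(2q_p)} .\tag{8}$$
Corollary 1 follows from (8), Lemma 1 and Theorem 1. We prove Theorem 2 in five steps.

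**Step 1: the three sets of ratios.** Almost every $\nu$ is typical by the Borel–Cantelli lemma. The resonant ratios are the positive numbers $(z_1+2\pi k)/(z_2+2\pi l)$, which are dense.

For $\nu=a/b$ we have $b\,d_l\ge|bz_1-az_2|_{\mathbb T}$. For each pair of roots, the $(a,b)$ at which the right side vanishes form a subgroup of $\mathbb Z^2$ that does not contain $(1,0)$. A subgroup of rank at most one accounts for at most one ratio. Those of rank two all contain $m\mathbb Z^2$ for some $m$, and so miss $(1,0)+m\mathbb Z^2$. Hence all but finitely many ratios $a/b$ with $(a,b)$ in this coset are detuned. These ratios are dense.

**Step 2: expansion in aliases.** Put $\chi_i=n_2F_2(t_i^{(1)})$. On $\mathcal A_1$, the increments $\chi_{i+1}-\chi_i$ equal $\nu+O(h)$ and have total variation $O(h)$. Define
$$\Lambda(x)=\nu^{-1}\big|(-\nu,0]\cap(x-1,x]\big|,\qquad D^0_{ij}=\Lambda(j-\chi_i),\quad i\in\mathcal A_1,\ j\in\mathbb Z .$$
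Substituting $x=n_2F_2(t)$ gives $F_1'(s)D_{ij}=D_{ij}^0+O(h)$, except in $O(1)$ boundary rows. Each row has $O(1)$ non-zero entries, so
$$\|F_1'(s)D-D^0\|_g^2\lesssim1+nh^3 .\tag{9}$$
Lemma 1(i) also holds for $D^0$.

The Fourier transform of $\Lambda$ is
$$\widetilde\Lambda(x)=\int\Lambda(u)e^{-\mathrm ixu}du=\frac{(1-e^{\mathrm i\nu x})(1-e^{-\mathrm ix})}{\nu x^2}=O(\langle x\rangle^{-2}).\tag{10}$$
With $\mu_l=\mu+2\pi l$, Poisson summation in $j$ yields
$$\widetilde{D^0}(\lambda,\mu)=\sum_l\widetilde\Lambda(\mu_l)\,\mathcal E(\lambda,\mu_l),\qquad\mathcal E(\lambda,x)=\sum_{i\in\mathcal A_1}e^{\mathrm i(\lambda i-x\chi_i)} .\tag{11}$$

We need two bounds on $\mathcal E$. First, over any interval of bounded length,
$$\int|\mathcal E(\lambda,x)|^2d\lambda\lesssim nh,\qquad\int|\mathcal E(\lambda,x)|^2dx\lesssim nh .\tag{12}$$
The first is Parseval's identity. For the second, majorize the indicator of the interval by a Gaussian function, expand the square, and use that the $\chi_i$ are uniformly separated.

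Second, suppose the increments $\Delta_i=\psi_{i+1}-\psi_i$ of a real sequence satisfy $|\Delta_i|_{\mathbb T}\ge d$ and have total variation at most $\tau$. As in the Kusmin–Landau inequality, write $e^{\mathrm i\psi_i}=(e^{\mathrm i\psi_{i+1}}-e^{\mathrm i\psi_i})/(e^{\mathrm i\Delta_i}-1)$ and sum by parts. This gives
$$\Big|\sum_ie^{\mathrm i\psi_i}\Big|\lesssim d^{-1}+\tau d^{-2}.\tag{13}$$
Consequently, for a constant $C_0$,
$$|\mathcal E(\lambda,x)|\lesssim|\lambda-\nu x|_{\mathbb T}^{-1}\qquad\text{whenever }|\lambda-\nu x|_{\mathbb T}\ge C_0|x|h .\tag{14}$$

**Step 3: counting near-resonances.** For a large constant $C_1$ and $0<w\le2\pi$, put
$$\mathcal L(w)=\{l:d_l\le C_1(w+\langle l\rangle h)\},\qquad\Gamma(w)=\sum_{l\in\mathcal L(w)}\langle l\rangle^{-2} .$$
If $\nu$ is typical, then uniformly in $w$ and $h$,
$$\min_{l\in\mathcal L(w)}\langle l\rangle\ge\frac{n^{-o(1)}}{w+\sqrt h},\qquad\Gamma(w)\le n^{o(1)}(w^2+h).\tag{15}$$

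To see this, let $K\le1/h$ be a power of two. The points $z_1-\nu(z_2+2\pi l)$ with $K\le\langle l\rangle<2K$, together with $0$, are $n^{-o(1)}/K$-separated on the circle. So at most $n^{o(1)}K(w+Kh)$ of these $l$ lie in $\mathcal L(w)$. This count is an integer, and hence vanishes unless $K\ge n^{-o(1)}/(w+\sqrt h)$. Summing $n^{o(1)}(w/K+h)$ over the remaining $K$, and adding $O(h)$ for $\langle l\rangle>1/h$, proves (15).

The same proof applies when $d_l$ is replaced by $|2\pi l\nu|_{\mathbb T}$ and $l=0$ is omitted. We denote the resulting set by $\mathcal L^0(w)$.

**Step 4: upper bounds on the information.** Let $h\le n^{-1/4}$, so that $nh^3\le\sqrt n\,h$. By Lemma 1(i), the terms of (8) that belong to simple zeros contribute $O(\sqrt n\,h)$ to $\|D^0\|_g^2$. For a zero of multiplicity $q\ge2$ and $\delta=n^{-1/(2q)}$, use
$$\frac1{1+n|x|^{2q}}\lesssim\sum_{j\ge0:\ 2^j\delta\le2\pi}4^{-qj}\,\mathbf 1\{|x|\le2^j\delta\},\qquad|x|\le\pi .\tag{16}$$
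It remains to bound the integral $\mathcal B(u,v)$ of $|\widetilde{D^0}|^2$ over the box $|\lambda-z_1|\le u$, $|\mu-z_2|\le v$.

Put $w=\max(u,v)$. For $l\notin\mathcal L(w)$, (14) gives $|\mathcal E(\lambda,\mu_l)|\lesssim1/w$ on the box. For $l\in\mathcal L(w)$, use (12). Minkowski's inequality in (11) yields
$$\mathcal B(u,v)\lesssim1+nh\min(u,v)\,\Gamma(w)^2 .\tag{17}$$

Suppose $\nu$ is detuned. For $w$ below a small constant, $\mathcal L(w)$ contains only indices with $\langle l\rangle\gtrsim1/h$, so $\Gamma(w)\lesssim h$. The boxes with larger $w$ have total weight $O(1/n)$ in (16), and $\mathcal B\lesssim nh$ on them. With (9), we obtain
$$\mathcal I_n(h)\lesssim1+\sqrt n\,h .\tag{18}$$

Suppose $\nu$ is typical. By (15) and (17),
$$\mathcal B(u,v)\lesssim1+n^{1+o(1)}h\,(u^4v+uv^4+h^2).$$
The box with indices $j,j'$ has $u\le2^j\delta_1$, $v\le2^{j'}\delta_2$ and weight at most $16^{-j-j'}$. There are $O(\log^2n)$ boxes, and $\delta_2\le\delta_1$. Hence
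$$\mathcal I_n(h)\lesssim1+n^{o(1)}h\,\big(\sqrt n+n\delta_1^4\delta_2\big).\tag{19}$$

For $\gamma\ge1/2$, a bound $\mathcal I_n(h)\lesssim1+hn^\gamma$ for all $h\le n^{-\gamma/2}$ implies $r_n\gtrsim n^{-\gamma/4}$. Thus (18), (19) and Corollary 1 give all three lower bounds on $\mathcal R_n$. Corollary 1 also gives the upper bound whenever the asserted exponent is $1/8$.

**Step 5: lower bounds on the information.** Define $\gamma$ by $n^\gamma=n\delta_2$ in case (a) and by $n^\gamma=n\delta_1^4\delta_2$ in case (b). We may assume $\gamma>1/2$. Take $h\in\mathcal H_n$ with $h\asymp n^{-\gamma/2}$. The error in (9) is smaller than $hn^\gamma$ by a power of $n$. It therefore suffices to prove $\|D^0\|_g^2\gtrsim hn^\gamma$, up to a factor $n^{-o(1)}$ in case (b).

Take roots $z_1,z_2$ of multiplicities $q_1,q_2$, and suppose that $l$ satisfies
$$d_l\le\delta_1,\qquad\langle l\rangle h\le\delta_1 .\tag{20}$$
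Let $|\mu-z_2|\le\delta_2$. Put $\omega_m=\mathcal E(0,2\pi m)/|\mathcal A_1|$, so that $\omega_0=1$ and $|\omega_m|\le1$. By (11),
$$\frac1{2\pi}\int\widetilde{D^0}(\lambda,\mu)\,\overline{\mathcal E(\lambda,\mu_l)}\,d\lambda=|\mathcal A_1|\,H(\mu),\qquad H(\mu)=\sum_m\widetilde\Lambda(\mu_{l+m})\,\omega_m .$$
By (14) and (20), the integral of $|\mathcal E(\lambda,\mu_l)|^2$ over $|\lambda-z_1|_{\mathbb T}>C\delta_1$ is $O(1/\delta_1)$ for large $C$. Apply Cauchy–Schwarz on this region and on its complement, using Lemma 1(i) and (12). We get
$$nh\,|H(\mu)|^2\lesssim\int_{|\lambda-z_1|\le C\delta_1}|\widetilde{D^0}(\lambda,\mu)|^2d\lambda+\delta_1^{-1}.$$
On the resulting box, $g_1g_2\gtrsim1$. Writing $H_*=\inf_{|\mu-z_2|\le\delta_2}|H(\mu)|$, we conclude that
$$\|D^0\|_g^2\gtrsim nh\delta_2H_*^2\qquad\text{provided }nh\delta_1H_*^2\to\infty .\tag{21}$$

*Case (a).* Take the resonant pair and the fixed $l$ with $d_l=0$. Condition (20) holds because $h\lesssim n^{-3/8}$ and $\delta_1\ge n^{-1/4}$. Since $z_1,z_2\ne0$, (10) gives $\widetilde\Lambda(z_2+2\pi l)\ne0$. By (14), $\omega_m\to0$ whenever $m\nu\notin\mathbb Z$. It remains to consider the indices $m\ne0$ with $m\nu\in\mathbb Z$.

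- If $\nu$ is irrational, there are none.
- If $\nu'(s)\ne0$, then $|2\pi m(\chi_{i+1}-\chi_i)|_{\mathbb T}\gtrsim\varepsilon h$ wherever $|t_i^{(1)}-s|\ge\varepsilon h$. By (13), $|\omega_m|\lesssim\varepsilon+(\varepsilon^2nh^2)^{-1}$ for fixed $m$ and $\varepsilon$. As $nh^2\to\infty$, again $\omega_m\to0$.
- If $F_1=F_2$ and $n_2=\nu n$, then $\chi_i=\nu i$, so $\omega_m=1$. By (10), these terms and the term $m=0$ all converge to positive multiples of $(1-e^{\mathrm iz_1})(1-e^{-\mathrm iz_2})$.

In each case dominated convergence gives $H_*\gtrsim1$, and (21) proves (a).

*Case (b).* We first find $l$. By Dirichlet's theorem, for large $K$ there is a reduced fraction $a/b$ with $b\le K$ and $|b\nu-a|\le1/K$. Typicality forces $b\ge K^{1-o(1)}$. The points $l\nu$, $1\le l\le b$, are $2/b$-dense modulo one. Hence there is $l$ with
$$d_l\le\delta_1,\qquad\langle l\rangle\le n^{o(1)}/\delta_1 .$$

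Since $\delta_1^2\ge n^{(\gamma-1)/2}$ and $1/2<\gamma<1$, both $h$ and $(nh^{3/2})^{-1}$ are smaller than $\delta_1^2$ by a power of $n$. In particular, (20) holds. Modulo $2\pi$, $\mu_l$ tends to $z_2\ne0$ and $\nu\mu_l$ tends to $z_1\ne0$. By (10), the term $m=0$ of $H(\mu)$ therefore has modulus at least $c\langle l\rangle^{-2}\ge n^{-o(1)}\delta_1^2$.

For $m\ne0$ outside $\mathcal L^0(\sqrt h)$, (14) gives $|\omega_m|\lesssim(nh^{3/2})^{-1}$. The total contribution of these terms has the same order. For $m\in\mathcal L^0(\sqrt h)$, (15) gives $|m|\ge n^{-o(1)}h^{-1/2}\ge2|l|$, so these terms contribute at most $n^{o(1)}h$. Both contributions are negligible. Thus $H_*\ge n^{-o(1)}\delta_1^2$. Since $nh\delta_1^5\ge hn^\gamma\asymp n^{\gamma/2}$, (21) applies and proves (b). ∎

### A.4 Proof of Theorem 3

The order of $q_1,q_2$ plays no role here. Let asset 1 have the renewal times, and condition on the times of asset 2. Put $n^\gamma=\max(\sqrt n,n\delta_1\delta_2)$. Up to a bounded error,
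$$\widetilde D(\lambda,\mu)=n\int_{s-h}^{s+h}e^{\mathrm i(\lambda N_1(t)-\mu N_2(t))}dt .\tag{22}$$

*Upper bound on the information.* Let $f$ be the spacing density and $\bar F$ its survival function. Continue the renewal process to the half-line. The function $\psi_\lambda(x)=\mathbb Ee^{\mathrm i\lambda N_1(x/n)}$ solves
$$\psi_\lambda=e^{\mathrm i\lambda}(\bar F+f*\psi_\lambda).$$
We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2). It states that if $k\in L^1(\mathbb R_+)$ has a Laplace transform different from 1 on the closed right half-plane, then $\delta_0-k$ is invertible in the convolution algebra $\mathbb C\delta_0+L^1(\mathbb R_+)$. Here $\delta_0$ is the unit point mass.

The transform of $f$ has modulus below one on that half-plane except at the origin. So the theorem applies to $k=e^{\mathrm i\lambda}f$ for $\lambda\notin2\pi\mathbb Z$. Inversion is continuous, so $\|\psi_\lambda\|_{L^1}$ is bounded on $|\lambda|_{\mathbb T}\ge\lambda_0$ for every $\lambda_0>0$. Restarting the process at the first renewal after $u$ gives
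$$n\int_u^\infty\big|\mathbb Ee^{\mathrm i\lambda(N_1(t)-N_1(u))}\big|\,dt\le L+\|\psi_\lambda\|_{L^1}.$$
Hence $\mathbb E|\widetilde D(\lambda,\mu)|^2\lesssim nh$ for $|\lambda|_{\mathbb T}\ge\lambda_0$.

Since $\theta_1(1)\ne0$, we have $\int_{|\lambda|\le\lambda_0}g_1\lesssim n^{-1/2}$ for small $\lambda_0$. Lemma 1(i) bounds the contribution of this region by $O(\sqrt n\,h)$. Thus $\mathbb E\mathcal I_n(h)\lesssim hn^\gamma$. Summing over dyadic $h\le n^{-\gamma/2}$ and applying Markov's inequality shows that $n^{-\gamma/4}/r_n$ is tight.

*Lower bound on the information.* By (5) we may assume $\gamma>1/2$, which forces $q_1,q_2\ge2$. Take $h\asymp n^{-\gamma/2}$ and roots $z_p\ne0$ of multiplicity $q_p$. Fix $(\lambda,\mu)$ in the box $|\lambda-z_1|\le\delta_1$, $|\mu-z_2|\le\delta_2$.

Condition also on the even-indexed times $t_{2k}$ of asset 1. The integral (22) splits over the intervals $(t_{2k},t_{2k+2}]$ into independent bounded terms. Call such an interval good if it lies in the window and $n(t_{2k+2}-t_{2k})$ is within $(a_1-a_0)/2$ of $a_0+a_1$. By the law of large numbers, there are at least $cnh$ good intervals with probability tending to one.

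In a good interval, $nt_{2k+1}$ has a conditional density bounded below on an interval of length $(a_1-a_0)/2$. This contains a subinterval of length at least $c$ that is free of rescaled times of asset 2. There, the corresponding term of (22) is affine in $nt_{2k+1}$, with slope of modulus $|1-e^{\mathrm i\lambda}|\gtrsim1$. Its conditional variance is therefore bounded below.

Apply the Berry–Esseen inequality to the real or imaginary part of the sum, whichever has the larger variance. Uniformly on the box,
$$\mathbb P\big(|\widetilde D(\lambda,\mu)|\le x\sqrt{nh}\big)\le Cx+o(1).$$
By Fubini's theorem and Markov's inequality, $|\widetilde D|>x\sqrt{nh}$ on at least half of the box with probability at least $1-2Cx-o(1)$. On that event, $\mathcal I_n(h)\gtrsim x^2hn^\gamma$. Hence $n^{\gamma/4}r_n$ is tight, and Theorem 1 completes the proof. ∎

### A.5 Proof of Proposition 1

*Lower bound.* Argue as in A.2, but change $\Sigma^{(pp)}$ from $1$ to $1+\kappa\phi$, with $h=(n\delta_p)^{-1/2}$. The matrix $C_p$ changes by a diagonal matrix $\Delta$ with $O(nh)$ entries of size $O(\kappa\sqrt h)$. By Lemma 1(iii), the diagonal entries of $C_p^{-1}$ are $O(\delta_p)$. The divergence is therefore at most a constant times
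$$\|C_p^{-1}\|\operatorname{tr}(\Delta C_p^{-1}\Delta)\lesssim\kappa^2nh^2\delta_p=\kappa^2 .$$
The risk is at least $c\sqrt h$, as claimed.

*Upper bound.* Condition as in A.2, work on the event of Lemma 3, and drop $p$ where possible. Put $h=(n\int1/\hat Q)^{-1/2}\asymp(n\delta)^{-1/2}$. Cut the returns after time $3s/4$ into complete blocks of $m=\lceil nh\rceil$ ticks. Let $\hat V$ be the $m\times m$ section of $T(\hat Q)$, and put $W=\hat V^{-2}$. By Lemma 1(iii), (iv) and (8),
$$\operatorname{tr}W=\frac m{2\pi}\int\hat Q^{-2}+O(\log n)\asymp m\delta\asymp1/h .$$

On block $k$, compute $U_k=y^\top Wy/\operatorname{tr}W$. Put $v_i=n\int_{I_i}\Sigma_t^{(pp)}dt$. We repeat the argument for (7). The only new term is a quadratic form in the innovations, whose variance is bounded by a constant times the squared Frobenius norm of its matrix. Since $\operatorname{tr}(\hat VW\hat VW)=\operatorname{tr}W$, this gives
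$$U_k=\zeta+\sum_i\frac{W_{ii}}{\operatorname{tr}W}\,v_i+O_{L^2}(\sqrt h).$$
Here the noise mean $\zeta$ is the same for all blocks, and the weights are non-negative and sum to one.

Let $k(s)$ be the block containing $s$, and let $\bar U$ be the average of the $U_k$. Let $\bar v$ be the average of the $v_i$ after time $3s/4$. Assumptions 1 and 4 imply
$$U_{k(s)}-\bar U=\frac{n\,\Sigma_s^{(pp)}}{n_pF_p'(s)}-\bar v+O_{L^2}(\sqrt h).$$

To estimate $\bar v$, evaluate (3) at $\lambda=0$ on the returns after time $3s/4$, with block lengths $M$ and $2M$. Call the results $\hat P_M$ and $\hat P_{2M}$. Summation by parts shows that the noise contributes $n\pi^2\theta_p(1)^2/M^2+O(n^{-1/2})$ to the mean of $\hat P_M$. There are three further errors: the drift, the variation of $v_i$ within blocks, and the centred fluctuations averaged over about $\sqrt n$ blocks. Each is $O_{L^2}(n^{-1/4})$. Hence
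$$\hat v=(4\hat P_{2M}-\hat P_M)/3=\bar v+O_{L^2}(n^{-1/4}).$$

Take the estimator $(n_p/n)F_p'(s)\,(U_{k(s)}-\bar U+\hat v)$, truncated to $[0,L]$ and set to zero if undefined. Since $n^{-1/4}\lesssim\sqrt h$, its risk is $O((n\delta_p)^{-1/4})$. ∎
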